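# Regulation by Delays in Congested Transportation Networks: The Exact Efficiency of Normal Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the social cost of a static network can be reduced by a regulator who adds delays, collects no money and does not know the demand. The delays count in the cost, the regulated cost operator must be monotone, and drivers settle in a normal equilibrium in the sense of de Palma and Nesterov. For travel times consisting of a constant and a homogeneous potential term of degree $\omega$, we find the best expected ratio to the social optimum that a random regulation can guarantee over all networks and all constant or elastic demands. It is $1.195\ldots$ for affine and $1.630\ldots$ for quartic travel times, against $4/3$ and $2.150\ldots$ without regulation. The optimal rule rounds one network-wide congestion index up to a random geometric grid. The matching lower bound uses one road with elastic demand. For polynomial travel times of degree at most $d$ with nonnegative coefficients, we improve the classical price of anarchy for every $d$, and reduce its growth from $d/\ln d$ to the optimal $(2+o(1))\,d/\ln^2 d$. Over the same range of networks and demands, deterministic, continuous or separable regulations give no worst-case improvement.

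## 1 Introduction

A toll equal to the congestion externality makes the social optimum an equilibrium, whatever the demand. Most road authorities, however, operate signals rather than tolls. A signal discourages a driver by making him wait, and waiting is a social loss. It is therefore unclear whether signals can do any part of the work of tolls.

De Palma and Nesterov (1998) compared the two instruments in a framework that admits discontinuous and nonseparable costs. They introduced the *normal equilibrium* for such costs, and argued that their traffic lights cannot in general produce the social optimum. We ask how close to the optimum one can get by delays.

The benchmark is the unregulated network. For polynomial travel times of degree at most $\omega$ with nonnegative coefficients, the worst ratio of equilibrium cost to optimal cost, or price of anarchy, is

$$\alpha_\omega=\frac{\omega+1}{\omega+1-\omega\,(\omega+1)^{-1/\omega}}$$

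(Roughgarden and Tardos, 2002; Roughgarden, 2003). Thus $\alpha_1=4/3$ and $\alpha_\omega\sim\omega/\ln\omega$.

Cole, Dodis and Roughgarden (2006) studied charges that count in the social cost. The work closest to ours is that of Christodoulou, Mehlhorn and Pyrga (2014). They showed that continuous delays do not improve the bound $4/3$, but that discontinuous ones do so on parallel affine links, without knowledge of the demand. A jump in the cost can hold back a flow although nobody pays for it. For two links their optimal ratio lies between $1.191$ and $1.192$. They left general networks as a major open problem. Christodoulou et al. (2025, 2026) give the regulator a prediction of the demand. Their second paper treats general networks, but for a wrong prediction its guarantee is no better than $\omega+1>\alpha_\omega$. Díaz et al. (2014) approach the optimum in another model, where some users of an arc travel faster than they would without regulation.

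We show that the bound $\alpha_\omega$ can be improved in all networks, with any number of O/D pairs and no information on the demand. For travel times such as $b_a+c_ax_a^\omega$, and more generally under Assumption 1 below, the exact bound over constant and elastic demands is

$$\sigma_\omega=\frac{\omega+1}{\omega+1-\omega\;{}_2F_1\!\left(\frac{i}{\sqrt\omega},-\frac{i}{\sqrt\omega};1;-\omega\right)},\tag{1}$$

where ${}_2F_1$ is the Gauss hypergeometric function.

| $\omega$ | 1 | 2 | 3 | 4 | $\omega\to\infty$ |
|---|---|---|---|---|---|
| no regulation, $\alpha_\omega$ | 1.333 | 1.626 | 1.896 | 2.151 | $\sim\omega/\ln\omega$ |
| optimal delays, $\sigma_\omega$ | 1.195 | 1.357 | 1.499 | 1.630 | $\sim 2\omega/\ln^2\omega$ |

The optimal regulation has three features. We prove that giving up any one of them brings the worst case back to $\alpha_\omega$.

- It is *discontinuous*.
- It is *nonseparable*: all arcs respond to a common index of congestion.
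- It is *random*, and the bound concerns the expected cost. If the distribution of the demand is known, a deterministic rule gives the same bound on average.

Our model differs from that of Christodoulou, Mehlhorn and Pyrga, whose rules are deterministic and separable and who bound the worst user equilibrium. We bound all normal equilibria. These are user equilibria, but a discontinuous operator may have other user equilibria, which our upper bounds do not cover. The same selection, by minimization of a Beckmann function, is made by Correa, Schulz and Stier-Moses (2004) and in the main robustness bound of Christodoulou et al. (2026).

Several tools come from elsewhere. The view of delay as burnt money is that of Hartline and Roughgarden (2008), and our formula for the equilibrium cost is a form of the payment identity of Myerson (1981). Randomly shifted geometric grids are standard in online search (see Kao, Reif and Tate, 1996). The lower bound follows the principle of Yao (1977). Control of a network through one aggregate variable is familiar from Daganzo (2007).

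Section 2 sets up the model. Section 3 constructs the regulation and proves its guarantee. Section 4 contains the lower bounds. Section 5 treats general polynomials, and Section 6 gives applications to traffic lights and to random demand. Section 7 concludes. Two auxiliary functions are studied in the Appendix.

## 2 Description of the model

We consider a finite directed network with a continuum of drivers. Our notation is:

$\mathcal A$ – the set of arcs, $A=|\mathcal A|$;

$F\ge0$ – the vector of path flows;

$x=\Psi F$ – the vector of arc flows, where $\Psi$ is the arc-path incidence matrix;

$q=BF$ – the vector of O/D flows, where $B$ is the pair-path incidence matrix;

$T(x)$ – the vector of arc travel times;

$\omega>0$ – the degree of congestion; throughout, $m=\omega+1$.

Vector inequalities are componentwise. We write $g(n+)$ for the right limit of $g$ at $n$.

**Assumption 1** *We have $T(x)=b+H(x)$, where $b\ge0$ and $H=\phi'\ge0$. The function $\phi$ is convex and continuously differentiable on $R^A_+$, and $\phi(tx)=t^m\phi(x)$ for $t\ge0$.*

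This covers the BPR functions $b_a+c_ax_a^\omega$, and also the interacting arcs of Section 6.1.

A *demand* $\mathcal D$ consists of finite bounds $0\le\underline q\le\bar q$ and a reservation cost operator $\Pi(q)\ge0$. We assume that $\Pi(q)$ is a supergradient of a continuous concave function $\pi$ on the box $[\underline q,\bar q]$. The drivers who do not travel bear the cost

$$\Lambda(q)=\pi(\bar q)-\pi(q)\ge0 .$$

For example, this may be their time on public transport. Constant demand is the case $\underline q=\bar q$. The feasible set

$$\mathcal F=\{F\ge0:\ \underline q\le BF\le\bar q\}$$

is convex and compact. We regard functions of $x$ and $q$ as functions of $F$. The optimal social cost is

$$S^o(\mathcal D)=\min_{F\in\mathcal F}\ [\langle T(x),x\rangle+\Lambda(q)].$$

**Definition 1** *A* regulation *is a single-valued operator $\hat T$ on $R_+^A$ such that $\hat T(x)\ge T(x)$ and $\langle\hat T(x)-\hat T(x'),x-x'\rangle\ge0$ for all $x,x'$. A flow $F^*\in\mathcal F$ is a* normal equilibrium *of $\hat T$ if*

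$$\langle\hat T(x),x-x^*\rangle\ge\langle\Pi(q),q-q^*\rangle\qquad\forall F\in\mathcal F .$$

*Its social cost is $\langle\hat T(x^*),x^*\rangle+\Lambda(q^*)$.*

The equilibrium concept and the monotonicity requirement are those of de Palma and Nesterov. Let $S(\hat T,\mathcal D)$ be the supremum of the social cost over the normal equilibria.

**Definition 2** *A random regulation has* guarantee $\rho$ *on a network if $\mathbb E\,S(\hat T,\mathcal D)\le\rho\,S^o(\mathcal D)$ for every demand $\mathcal D$.*

The demand does not depend on the draw. The drivers observe the draw and then reach an equilibrium. Random operators and demands are assumed to depend measurably on their parameters. All our estimates, including the lower bounds, hold for every choice among the normal equilibria.

We need the following version of Theorem 10 of de Palma and Nesterov.

**Lemma 1** *Let $f$ be convex and continuous on $\mathcal F$, and let $s(F)$ be a subgradient of $f$ at each $F\in\mathcal F$. Then $\langle s(F),F-F^*\rangle\ge0$ for all $F\in\mathcal F$ if and only if $F^*$ minimizes $f$.*

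**Proof:**
If $F^*$ is a minimizer, then $\langle s(F),F-F^*\rangle\ge f(F)-f(F^*)\ge0$. Conversely, put $F_t=F^*+t(F-F^*)$ for $0<t<1$. Then

$$f(F)\ge f(F_t)+(1-t)\langle s(F_t),F-F^*\rangle\ge f(F_t),$$

and we let $t\to0$. □

## 3 Staircase regulation

### 3.1 Definition and Beckmann formulation

Under Assumption 1, define the *congestion index* $N$ and the remaining cost $V$ by

$$N(x)=\langle H(x),x\rangle^{1/m}=(m\phi(x))^{1/m},\qquad V(F)=\langle b,x\rangle+\Lambda(q).$$

Then $S^o=\min_{\mathcal F}(V+N^m)$. The function $N$ is nonnegative and homogeneous of degree one, and its sublevel sets are convex. Hence it is convex. Where $N>0$ we have $N'=H/N^\omega$. Where $N=0$ we have $H=0$, since $\phi(x+te)\le t^m\phi(e)$ there for all $t\ge0$ and $e\ge0$.

Fix $K>1$ and $U\in[0,1)$. For $n>0$ put

$$g(n)=\min\{K^{j+U}:\ j\in\mathbb Z,\ K^{j+U}\ge n^\omega\},\qquad\kappa(n)=g(n)/n^\omega .$$

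For $K=1$ put $g(n)=n^\omega$ and $\kappa=1$. In both cases let $g(0)=0$, $\kappa(0)=1$ and $h(n)=\int_0^ng(t)\,dt$. The function $g$ is nondecreasing and left-continuous, and $1\le\kappa\le K$.

**Definition 3** *The* staircase regulation *with parameters $(K,U)$ is*

$$\hat T(x)=b+\kappa(N(x))\,H(x).$$

Thus all congestion delays are multiplied by one common factor. The added delay uses neither the graph, nor the free-flow times, nor the demand.

The vector $\kappa(N)H$ is a subgradient of the convex function $h(N(x))$. It equals $g(N)N'$ where $N>0$, and it is zero at the minimum $N=0$. So $\hat T$ is monotone and is a regulation. By Lemma 1, its normal equilibria exist and are the solutions of

$$\min_{F\in\mathcal F}\ [V(F)+h(N(x))].\tag{2}$$

The social cost of a solution $F^*$ is

$$V(F^*)+n^*g(n^*),\qquad n^*=N(x^*).\tag{3}$$

Moreover, $\liminf_{x\to\bar x}\hat T(x)\ge\hat T(\bar x)$. For operators with this property, Theorem 4(i) of de Palma and Nesterov shows that $F^*$ is a user equilibrium for the O/D flows $q^*$, in the sense of Bernstein and Smith (1994).

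**Remark 1** The classical bound holds in this model. Elementary calculus gives, for $s,t\ge0$,

$$f_\omega(s,t):=t^{\omega+1}-s^\omega t+s^{\omega+1}\ge s^{\omega+1}/\alpha_\omega,\tag{4}$$

with equality at $t=m^{-1/\omega}s$. Let $K=1$. The first-order condition for (2) and the convexity of $V$ and $N$ give $V(F^*)+(n^*)^m\le V(F)+(n^*)^\omega N(x)$ on $\mathcal F$. Taking $F$ optimal and using (4), we get $S\le S^o+(1-1/\alpha_\omega)S$, that is, $S\le\alpha_\omega S^o$.

**Example 1** Take one arc with $T(x)=x$, and a unit mass of drivers with reservation cost 1. Without regulation all of them travel, and the cost is 1. The optimum is $3/4$. Under a staircase with $K>1$ and $U>0$, the flow stops at the last grid point $n<1$. No delay is added at this point, and the cost is $1-n+n^2<1$. With constant demand on the same arc, the staircase only adds delay. The law of $K$ has to balance these two effects.

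### 3.2 The efficiency bound

Let $w$ be the continuous solution of

$$w(u)=1-\frac1\omega\int_u^m\frac{\ln(t/u)}{t-1}\,w(t)\,dt,\qquad1\le u\le m.\tag{5}$$

By Lemma 5 in the Appendix, $w$ exists, $0<w\le1$, and the constant (1) satisfies

$$\sigma:=\sigma_\omega=\frac m{m-\omega w(1)}>1.\tag{6}$$

We draw $U$ uniformly from $[0,1)$. Independently, we draw $K$ from the law with

$$\text{mass }\ \frac{\sigma-1}\omega\ \text{ at }K=1,\qquad\text{density }\ \frac{\sigma\,w(K)\ln K}{\omega(K-1)}\ \text{ on }(1,m).\tag{7}$$

By (5) and (6), the total mass is $(\sigma-1)/\omega+\sigma(1-w(1))=1$.

**Theorem 1** *Under Assumption 1, the staircase regulation with the law (7) has guarantee $\sigma_\omega$ on every network. Moreover, $\sigma_\omega<\alpha_\omega$ for all $\omega>0$, and $\sigma_\omega\sim2\omega/\ln^2\omega$ as $\omega\to\infty$.*

The statements on the size of $\sigma_\omega$ are proved in Lemmas 4 and 5. The guarantee follows from (2), (3) and the next lemma, which uses only convexity.

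**Lemma 2** *Let $V$ and $N$ be any nonnegative continuous convex functions on $\mathcal F$. For each $(K,U)$, let $F^*$ be any minimizer of $V+h(N)$, and let $n^*=N(F^*)$. Then*

$$\mathbb E\,[V(F^*)+n^*g(n^*)]\le\sigma\min_{\mathcal F}\,(V+N^m).$$

**Proof:**
*Reduction to one variable.* Put $n_0=\min N$ and

$$v(n)=\min\{V(F):\ F\in\mathcal F,\ N(F)\le n\},\qquad n\ge n_0 .$$

This function is convex and nonincreasing. By compactness it is also continuous at $n_0$, and it equals a constant $v_\infty\ge0$ for large $n$. Let $D(n)$ be minus its right derivative for $n>n_0$, and let $D(n)=+\infty$ for $n\le n_0$. Then $v(n)=v_\infty+\int_n^\infty D(t)\,dt$. Consequently every $F\in\mathcal F$ satisfies

$$V+N^m\ \ge\ v(N)+\int_0^Nmn^\omega dn\ \ge\ v_\infty+\int_0^\infty\min\{D(n),mn^\omega\}\,dn .\tag{8}$$

Since $h$ is nondecreasing, $v(n)+h(n)\ge V(F^*)+h(n^*)$ for all $n\ge n_0$. Hence $V(F^*)=v(n^*)$, and $n^*$ minimizes $v+h$. It follows that $g(n+)\le D(n)$ for $n<n^*$, and $g(n+)\ge D(n)$ for $n>n^*$. By left continuity,

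$$n^*g(n^*)=\int_0^{n^*}g(n)\,dn+\int_{(0,n^*)}n\,dg(n).\tag{9}$$

Therefore

$$V(F^*)+n^*g(n^*)\le v_\infty+\int_0^\infty\min\{g,D\}\,dn+\int_{(0,\infty)}n\,\mathbf 1\{g(n+)\le D(n)\}\,dg(n).\tag{10}$$

The right-hand side does not involve $F^*$, and $D$ does not depend on the draw.

*Averaging over the grid.* Put $u(n)=D(n)/n^\omega$. For $K>1$, the function $g$ jumps from $n_j^\omega$ to $Kn_j^\omega$ at the points $n_j=K^{(j+U)/\omega}$. Every measurable $f\ge0$ satisfies

$$\mathbb E_U\sum_jf(n_j)=\frac\omega{\ln K}\int_0^\infty f(n)\,\frac{dn}n .$$

So the mean over $U$ of the last term in (10) is

$$\omega\,\frac{K-1}{\ln K}\int_0^\infty n^\omega\,\mathbf 1\{K\le u(n)\}\,dn .$$

This also holds for $K=1$ if we read the fraction as 1. For every $n>0$, the variable $\kappa(n)$ has the law of $K^U$. Thus the mean of the right-hand side of (10) is $v_\infty+\int_0^\infty n^\omega\chi(u(n))\,dn$, where

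$$\chi(u)=\mathbb E\min\{K^U,u\}+\omega\,\mathbb E\left[\frac{K-1}{\ln K}\,\mathbf 1\{K\le u\}\right].$$

*Computation of $\chi$.* For $u<1$ we have $\chi(u)=u$. For $1\le u\le m$, equations (5) and (7) give

$$\Pr(K^U>u)=\frac\sigma\omega\int_u^m\frac{\ln(K/u)}{K-1}\,w(K)\,dK=\sigma(1-w(u)),$$

and hence

$$\chi(u)=\left[1+\sigma\int_1^u(1-w(t))\,dt\right]+\left[\sigma-1+\sigma\int_1^uw(t)\,dt\right]=\sigma u .$$

For $m\le u\le\infty$ we have $\chi(u)=\chi(m)$. In all cases $\chi(u)\le\sigma\min\{u,m\}$. Comparison with (8) completes the proof. □

## 4 Limits of regulation

### 4.1 Optimality of the constant

Consider one arc with $T(x)=x^\omega$. A regulation is now any nondecreasing function $\hat T(x)\ge x^\omega$. The *Pigou demand* $\mathcal D(r,c)$ has $\underline q=0$, $\bar q=r$ and $\Pi\equiv c$. We write $\mathcal D(r,\infty)$ for the constant demand $r$. In both cases

$$S^o(\mathcal D(r,c))=\int_0^r\min\{c,mn^\omega\}\,dn .\tag{11}$$

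**Theorem 2** *For every $\epsilon>0$ there is a random Pigou demand $\mathcal D$ on this arc, with $0<\mathbb E\,S^o(\mathcal D)<\infty$, such that every regulation satisfies*

$$\mathbb E\,S(\hat T,\mathcal D)\ge(\sigma_\omega-\epsilon)\,\mathbb E\,S^o(\mathcal D).$$

*Consequently, no random regulation of this arc has a guarantee smaller than $\sigma_\omega$.*

We first construct the law of the reservation cost.

**Lemma 3** *There is a random variable $\gamma\in[1,\infty]$ with the following property. Let $\zeta$ be independent of $\gamma$, with density $m\zeta^\omega$ on $(0,1)$. Put $X=\gamma\zeta^{-\omega}$ and*

$$Q(u)=\Pr(X>u),\qquad P(u)=\mathbb E\min\{X,u\},\qquad W(u)=(u-1)Q(u).$$

*Then $W$ is continuously differentiable on $[1,\infty)$, $P(m)=m/\sigma$, and*

$$P(u)+\omega uW'(u)\ge m\qquad\forall u\ge1 .\tag{12}$$

**Proof:**
Let $y$, $Q_0=-\omega y'$ and $R$ be the functions of Lemma 4. On $[1,m]$ the function $R$ is continuous, positive and decreasing, with $R(1)=\frac12$. So we can define $\gamma\in[1,\infty]$ by $\Pr(\gamma>u)=R(\min\{u,m\})$ for finite $u\ge1$. The substitution $s=u\zeta^\omega$ gives

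$$Q(u)=\frac m\omega\,u^{-m/\omega}\int_0^us^{m/\omega-1}\Pr(\gamma>s)\,ds .$$

Hence $Q=1$ on $(0,1]$. On $[1,\infty)$ it is continuously differentiable, and

$$Q(u)+\frac\omega m\,uQ'(u)=R(\min\{u,m\}).\tag{13}$$

On $[1,m]$ the function $Q_0$ solves the same equation with the same initial value, so $Q=Q_0$ there. On this interval we obtain $P(u)=\int_0^uQ(t)\,dt=m-\omega y(u)$ and, by (19), $uW'(u)=y(u)$. This gives $P(m)=m/\sigma$, and equality in (12) for $u\le m$.

For $u\ge m$, equation (13) turns the left-hand side of (12) into

$$P(u)+(m-u)Q(u)+m(u-1)R(m).$$

Its derivative is $(m-u)Q'(u)+mR(m)>0$. □

**Proof of Theorem 2:**
Let $\hat T$ be any regulation. In this proof $g$ denotes its left-continuous version, and $\kappa(n)=g(n)/n^\omega\ge1$.

For finite $c$, Lemma 1 shows that an equilibrium flow $n^*$ for $\mathcal D(r,c)$ minimizes $\int_0^ng(t)\,dt+c(r-n)$ on $[0,r]$. So $g\le c$ on $(0,n^*)$, and $g(n+)\ge c$ on $[n^*,r)$. By (9), the social cost is at least

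$$s(r,c)=\int_0^r\min\{g(n),c\}\,dn+\int_{(0,r)}n\,\mathbf 1\{g(n+)<c\}\,dg(n).$$

This also holds for $c=\infty$, where $s(r,\infty)=rg(r)$.

Fix $L>1$. Let $\mu$ be the finite measure on demands with three parts:

- the demands $\mathcal D(r,\gamma r^\omega)$, where $\gamma$ is as in Lemma 3 and $r$ has the weight $mr^{-m-1}dr$ on $[1,L]$;
- mass 1 at $\mathcal D(1,\infty)$;
- mass $L^{-m}$ at $\mathcal D(L,\infty)$.

By (11), $\mathbb E\,S^o(\mathcal D(r,\gamma r^\omega))=r^mP(m)/m$. Thus

$$\int S^o\,d\mu=\frac m\sigma\ln L+2,\qquad\int s\,d\mu=\int_1^L\mathbb E\,s(r,\gamma r^\omega)\,\frac{m\,dr}{r^{m+1}}+\kappa(1)+\kappa(L).\tag{14}$$

Let $s_L$ be defined like $s$, but with both integrals restricted to $n\in[1,L)$. Then $s_L\le s$ and $s_L\le Lg(L)$. The second inequality gives $\int_L^\infty\mathbb E\,s_L\cdot mr^{-m-1}dr\le\kappa(L)$. For fixed $n$ and $f\ge0$, the substitution $r=n/\zeta$ yields

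$$\int_n^\infty\mathbb E f(\gamma r^\omega)\,\frac{m\,dr}{r^{m+1}}=n^{-m}\,\mathbb E f(n^\omega X).$$

Exchanging the order of integration, we get

$$\begin{aligned}\int s\,d\mu&\ge\kappa(1)+\int_1^\infty\mathbb E\,s_L(r,\gamma r^\omega)\,\frac{m\,dr}{r^{m+1}}\\&=\kappa(1)+\int_1^LP(\kappa(n))\,\frac{dn}n+\int_{[1,L)}Q(\kappa(n+))\,n^{-\omega}\,dg(n).\end{aligned}\tag{15}$$

The function $\kappa$ has bounded variation on $[1,L]$, its jumps are upward, and $d\kappa=n^{-\omega}dg-\omega\kappa\,dn/n$. Since $Q$ is nonincreasing,

$$W'(u)\le Q(u),\qquad W(u_2)-W(u_1)\le Q(u_2)(u_2-u_1)\quad(1\le u_1\le u_2).$$

Apply the chain rule to $W(\kappa(n))$. Use the first inequality for the continuous part of $dg$, and the second for its atoms. This gives

$$W(\kappa(L))-W(\kappa(1))\le\int_{[1,L)}Q(\kappa(n+))\,n^{-\omega}\,dg(n)-\int_1^L\omega\kappa W'(\kappa)\,\frac{dn}n .$$

The left-hand side is at least $-\kappa(1)$. Combining this with (15) and (12), we obtain

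$$\int s\,d\mu\ge\int_1^L[P(\kappa)+\omega\kappa W'(\kappa)]\,\frac{dn}n\ge m\ln L .$$

In view of (14), it suffices to take $L$ large and normalize $\mu$. The last statement follows by averaging over the regulation. □

**Remark 2** The demand $\mathcal D(r,c)$ is equivalent to a constant demand $r$ on two parallel arcs with times $x^\omega$ and $c$. So $\sigma_\omega$ is optimal for constant demand alone among the rules which, like ours, neither use information about uncongested arcs nor delay them. Without this restriction we claim optimality only when elastic demands are admitted.

### 4.2 Deterministic, continuous and separable regulations

A regulation is *separable* if each $\hat T_a$ depends only on $x_a$. In a random separable regulation, the functions on different arcs may be correlated in any way.

**Theorem 3** *(i) On one arc with $T(x)=x^\omega$, no deterministic regulation has a guarantee below $\alpha_\omega$.*

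*(ii) On the same arc, no random regulation that is almost surely continuous has a guarantee below $\alpha_\omega$.*

*(iii) For every $\rho<\alpha_\omega$ there is a directed path, with $T_a=x_a^\omega$ on each arc, on which no random separable regulation has guarantee $\rho$.*

**Proof:**
By (11), $S^o(\mathcal D(1,1))=1/\alpha_\omega$, and $S^o(\mathcal D(1,c))\le c/\alpha_\omega$ for $c\ge1$.

(i) Let $c>\hat T(1)$. Under $\mathcal D(1,c)$ all drivers travel, and the cost is $\hat T(1)$. Now let $c\downarrow\hat T(1)$.

(ii) Under $\mathcal D(1,1)$, continuity gives $\hat T(n^*)\ge1$ if $n^*<1$. The same inequality holds if $n^*=1$. So the cost is at least 1.

(iii) Take a path with $A=2^k$ arcs, and admit an O/D pair for each subpath. Fix $\epsilon\in(0,1)$, and suppose that a separable regulation has guarantee $\rho$. Put $Z_a=\hat T_a(2)$. The constant demand 2 on arc $a$ alone shows that $\mathbb E Z_a\le2^\omega\rho$.

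For each $\ell=2,4,\dots,2^k$, cut the path into blocks of $\ell$ arcs. Call a block *bad* if it contains an arc with $Z_a>\epsilon\ell$. The fraction of bad blocks, summed over the $k$ values of $\ell$, is at most

$$\frac1A\sum_a\sum_{\ell<Z_a/\epsilon}\ell\le\frac2{\epsilon A}\sum_aZ_a .$$

Hence some fixed block is bad with probability at most $2^m\rho/(\epsilon k)$. We choose $k$ so that this is at most $\epsilon$. Let $\ell$ be the length of that block.

Between its ends, place an elastic demand $q\in[0,1]$ with reservation cost $\ell$. On each of its arcs, place a constant local demand $\xi_a$. We draw the $\xi_a$ uniformly from $(0,\epsilon)$, independently of each other and of the regulation. Each $\hat T_a$ has countably many discontinuities. So, almost surely, there is no $q$ at which two of the functions $q\mapsto\hat T_a(\xi_a+q)$ are both discontinuous.

Let $q^*$ be an equilibrium through flow. If $q^*=1$, the through time is at least $\ell$. If $q^*<1$, its right limit at $q^*$ is at least $\ell$, by Lemma 1. If the block is not bad, the only possible jump is at most $\epsilon\ell$, so the through time is at least $(1-\epsilon)\ell$. Every through driver, traveling or not, then bears at least this cost. Thus the expected social cost is at least $(1-\epsilon)^2\ell$.

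With $t=m^{-1/\omega}$, the optimum is at most $\ell\,[(t+\epsilon)^m+1-t]$ for all $\xi$. Therefore

$$\rho\ge\frac{(1-\epsilon)^2}{(t+\epsilon)^m+1-t}.$$

The right-hand side tends to $\alpha_\omega$ as $\epsilon\to0$, a contradiction. □

## 5 Polynomial travel times

We now drop homogeneity and consider

$$T_a(x)=\sum_{j=0}^dc_{aj}x_a^j,\qquad c_{aj}\ge0.$$

Let $\rho_d$ be the infimum of the numbers $\rho$ such that every network of this kind has a random regulation with guarantee $\rho$.

**Theorem 4** *(i) For all integers $1\le k\le d$,*

$$\sigma_d\le\rho_d\le k+\frac{d+1}{k+1}\,\sigma_k .$$

*In particular, $\rho_d\sim2d/\ln^2d$ as $d\to\infty$.*

*(ii) For every $d\ge1$ we have $\rho_d<\alpha_d$.*

**Proof:**
(i) The lower bound is Theorem 2. For the upper bound write $T=T^0+H$, where $T^0$ collects the terms of degree less than $k$. Let $\phi_0$ and $\phi$ be the Beckmann potentials of $T^0$ and $H$, vanishing at zero. Put

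$$V=\phi_0+\Lambda,\qquad N=((k+1)\phi)^{1/(k+1)}.$$

The function $N$ is convex. Indeed, it is the $\ell_{k+1}$-norm of a vector of nonnegative multiples of the convex functions $x_a^{(j+1)/(k+1)}$, $j\ge k$.

Take the random staircase with $\omega=k$, and set $\hat T=T^0+\kappa(N)H$. As in Section 3.1, this is a regulation, and its normal equilibria minimize $V+h(N)$. The social cost of an equilibrium is at most

$$kV(F^*)+\frac{d+1}{k+1}\,n^*g(n^*).$$

Also $\min(V+N^{k+1})\le S^o$. Since $K\le k+1$, we have $h(n)\le n^{k+1}$, and so $V(F^*)\le S^o$. Lemma 2 gives $\mathbb E\,n^*g(n^*)\le\sigma_kS^o$. This proves the bound. For the asymptotics take $k=\lceil d/\ln^3d\rceil$.

(ii) Take $k=\omega=d$ in the construction above, and write $\alpha=\alpha_d$. We show that the staircase does well whenever the unregulated equilibrium is almost as bad as possible. Below, $C$ denotes constants that depend only on $d$.

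Write $V=V_0+\psi$, where $\psi$ is the potential of the terms of degrees $1,\dots,d-1$. Let $F^e$ be any unregulated equilibrium, with cost $S^e$, and let $F^o$ be an optimum. Put $n_e=N(x^e)$ and $n_o=N(x^o)$. The first-order condition at $F^e$ and the convexity of $V_0$ and $N$ give

$$G_0(F):=V_0(F)-V_0(F^e)+\langle\psi'(x^e),x-x^e\rangle+n_e^d\,(N(x)-n_e)\ge0$$

on $\mathcal F$. Consider the convex function

$$G(F):=V(F)-V(F^e)+n_e^d\,(N(x)-n_e).$$

We have $G-G_0=\psi(x)-\psi(x^e)-\langle\psi'(x^e),x-x^e\rangle\ge0$. Young's inequality, applied to each monomial, gives $\langle\psi'(x^e),x\rangle\le\frac12\psi(x)+C\psi(x^e)$. Hence

$$\psi(x)\le C\,[G(F)+\psi(x^e)].\tag{16}$$

Put $\Delta=\alpha S^o-S^e$. With $f_j$ as in (4), direct substitution gives

$$\begin{aligned}\Delta={}&\alpha G_0(F^o)+(\alpha-1)V_0(F^e)+[\alpha f_d(n_e,n_o)-n_e^m]\\&+\sum_a\sum_{j=1}^{d-1}c_{aj}\,[\alpha f_j(x_a^e,x_a^o)-(x_a^e)^{j+1}].\end{aligned}$$

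All terms are nonnegative. For $j<d$ we have $\alpha_j<\alpha$, so the homogeneous function $\alpha f_j(s,t)-s^{j+1}$ is positive on $R^2_+\setminus\{0\}$. It is therefore at least $(s^{j+1}+t^{j+1})/C$. With $t_1=m^{-1/d}n_e$, the third term equals $\alpha[n_o^m-t_1^m-mt_1^d(n_o-t_1)]$. Consequently

$$\psi(x^e)+G(F^o)\le C\Delta,\qquad n_o-t_1\le\Delta^{1/m}.\tag{17}$$

A regulated equilibrium $F^*$ minimizes $G+\tilde h(N)$, where $\tilde h(t)=h(t)-n_e^dt$. Since $t^d\le g(t)\le mt^d$, the function $\tilde h$ attains its minimum at some $t_0\in[t_1,n_e]$. Thus

$$G(F^*)\le G(F)+\tilde h(N(x))-\tilde h(t_0)\qquad\forall F\in\mathcal F.$$

If $n_o\le t_0$, choose $F$ on the segment $[F^o,F^e]$ with $N(x)=t_0$. Convexity then gives $G(F^*)\le G(F^o)$. Otherwise choose $F=F^o$, which gives $G(F^*)\le G(F^o)+mn_o^d(n_o-t_1)$.

If $S^o=0$, then $S^e=0$, and by (i) the expected regulated cost is also zero. Otherwise put $\delta=\Delta/S^o\in[0,\alpha]$. From (16), (17) and $n_o^m\le S^o$ we get $\psi(x^*)\le C\delta^{1/m}S^o$. The regulated cost is at most $V(F^*)+n^*g(n^*)+d\,\psi(x^*)$. By Lemma 2, its mean is at most $(\sigma_d+C\delta^{1/m})S^o$.

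Now use the staircase with probability $\lambda$, and no regulation otherwise. The expected ratio is at most

$$(1-\lambda)(\alpha-\delta)+\lambda(\sigma_d+C\delta^{1/m}).\tag{18}$$

Define $\delta_0>0$ by $C\delta_0^{1/m}=(\alpha-\sigma_d)/2$. For $\delta\le\delta_0$, the value (18) is at most $\alpha-\lambda(\alpha-\sigma_d)/2$. For $\delta_0<\delta\le\alpha$, it is at most $\alpha-\delta_0/2$, provided that $\lambda>0$ is small enough in terms of $d$. □

## 6 Applications

### 6.1 Signalized intersections

Consider the traffic light model of de Palma and Nesterov (1998, Section 7.1), with constant running times $b_a$. Let $I_\nu$ be the set of arcs entering node $\nu$. An arc with exit capacity $s_a$ and green share $\lambda_a$ has waiting time $x_a/(\lambda_as_a)$.

For given flows, the total wait at $\nu$ is least for shares $\lambda_a^*$ proportional to $x_a/\sqrt{s_a}$. The resulting waiting times, extended by continuity to empty arcs, form the gradient of

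$$\phi(x)=\frac12\sum_\nu\Big(\sum_{a\in I_\nu}\frac{x_a}{\sqrt{s_a}}\Big)^2 .$$

So Assumption 1 holds with $\omega=1$. Here $N^2$ is the total waiting time under these shares, and $S^o$ is the joint optimum over flows and signal settings.

The staircase regulation replaces each $\lambda_a^*$ by $\lambda_a^*/\kappa(N)$. Every light keeps its optimal proportions and shows red to all approaches during the same fraction $1-1/\kappa(N)<\frac12$ of its cycle. By Theorem 1, this lowers the worst-case ratio from $4/3$ to $\sigma_1=1.195\ldots$ in expectation. Theorem 2, applied to one signalized road with elastic demand, shows that no signal policy with a monotone cost operator has a better guarantee on all networks.

### 6.2 A known distribution of demand

**Corollary 1** *Let Assumption 1 hold, and let the demand be random with $\mathbb E\,S^o(\mathcal D)<\infty$. Then some deterministic staircase regulation satisfies $\mathbb E\,S(\hat T,\mathcal D)\le\sigma_\omega\,\mathbb E\,S^o(\mathcal D)$. No smaller factor is valid for all networks and distributions, even if arbitrary regulations adapted to the distribution are allowed.*

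**Proof:**
Average Theorem 1 over the demand, exchange the expectations, and choose a pair $(K,U)$ that does at least as well as the mean. The second statement is Theorem 2. □

An authority that knows the day-to-day distribution of traffic thus needs no lottery. It has only two numbers to tune, whatever the size of the network.

## 7 Conclusion

Without knowledge of the demand, monotone delays cannot replace tolls, but they remove a definite part of the worst-case loss from selfish routing. For BPR travel times of degrees one to four, this part is between 41 and 46 percent of the excess $\alpha_\omega-1$.

Three questions remain open. The first is whether $\rho_d=\sigma_d$ for polynomials with terms of several degrees. The second is the exact bound for constant demand alone, when the regulator may use the whole network. The third is whether $\alpha_\omega$ can be improved on all networks for every user equilibrium, and not only for the normal ones.

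## 8 Appendix. Two auxiliary functions

The upper bound uses the solution $w$ of (5). The lower bound uses

$$y(u)={}_2F_1\!\left(\tfrac i{\sqrt\omega},-\tfrac i{\sqrt\omega};1;1-u\right).$$

This function is real and analytic for $u>0$, and $y(1)=1$. The hypergeometric equation reads

$$\omega u\,\big((u-1)y'(u)\big)'+y(u)=0 .\tag{19}$$

Definition (1) says that $\sigma_\omega=m/(m-\omega y(m))$.

**Lemma 4** *Put $Q_0=-\omega y'$ and $R(u)=Q_0(u)+\frac\omega m uQ_0'(u)$. Then $Q_0(1)=1$ and $R(1)=\frac12$, and $R$ is positive and decreasing on $[1,m]$. Moreover, $0<y(m)<m^{-1/\omega}$, so that $1<\sigma_\omega<\alpha_\omega$.*

**Proof:**
Put $\eta(u)=y(u)/u$. Equation (19) says that $((u-1)Q_0)'=\eta$. So $Q_0(u)$ is the mean of $\eta$ over $[1,u]$, and $Q_0(1)=1$.

Suppose that $y>0$ on $[1,u)$, where $1<u\le m$. Then $Q_0>0$ there, so $y$ and $\eta$ strictly decrease, and $Q_0<1$ on $(1,u]$. Hence $y(u)>1-(u-1)/\omega\ge0$. Thus $y$ has no zero in $[1,m]$, and $\eta$ is positive and strictly decreasing on this interval.

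It follows that $Q_0>\eta$ on $(1,m]$, that is, $y'/y<-1/(\omega u)$. Integration gives $y(m)<m^{-1/\omega}$.

Differentiating (19), we get $\omega u(u-1)Q_0''+\omega(3u-1)Q_0'+mQ_0=0$. After multiplication by $u-1$ this becomes $(\omega u(u-1)^2Q_0')'=-m(u-1)Q_0$. Therefore

$$\big((u-1)^2R\big)'=(u-1)Q_0+(u-1)^2Q_0'=(u-1)\eta,$$

and so

$$R(u)=\int_0^1\tau\,\eta(1+\tau(u-1))\,d\tau .$$

The statements on $R$ follow from this formula. □

**Lemma 5** *Equation (5) has a unique continuous solution, $0<w\le1$, and $w(1)=y(m)$. With $J=\int_1^m\frac{\ln t}{t-1}\,dt$,*

$$\frac m{1+J}\le\sigma_\omega\le\frac m{1+J-J^2/\omega}.\tag{20}$$

*In particular, $\sigma_\omega\sim2\omega/\ln^2\omega$ as $\omega\to\infty$.*

**Proof:**
For $1\le u<t$, the kernel in (5) lies between 0 and $\ln t/(t-1)<1$. So the right-hand side of (5) is a contraction of $C[1,m]$ with constant $J/\omega<1$. It maps functions with values in $[0,1]$ to functions with values in $[1-J/\omega,1]$. This gives existence, uniqueness and the bounds $1-J/\omega\le w\le1$.

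For $u>1$, differentiation of (5) yields

$$uw'(u)=\frac1\omega\int_u^m\frac{w(t)}{t-1}\,dt,\qquad(uw')'=-\frac w{\omega(u-1)} .$$

Together with (19), this shows that the function

$$yw+\omega\cdot(uw')\cdot\big((u-1)y'\big)$$

has zero derivative on $(1,m)$. At $u=m$ it equals $y(m)$, since $w(m)=1$ and $w'(m)=0$. As $u\to1$ it tends to $w(1)$, since $w'(u)=O(|\ln(u-1)|)$. Hence $w(1)=y(m)$, which proves (6).

Finally, by (5) and (6),

$$\frac m{\sigma_\omega}=1+\omega(1-w(1))=1+\int_1^m\frac{\ln t}{t-1}\,w(t)\,dt .$$

The bounds on $w$ give (20). The asymptotic formula follows because $J=\frac12\ln^2m+O(1)$. □
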